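# Asymptotically Exact Critical Lookahead for Symmetric Vector Systems with Uniformly Random Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system whose single actuation direction is redrawn uniformly at random at every step can be impossible to stabilize unless the controller is shown some future directions. We ask how many it needs. For every symmetric, or more generally normal, gain matrix with $m\ge2$ unstable eigenvalues, we determine this number up to an additive error $O(m^{11/12}\log m)$, uniformly in the eigenvalues.

The answer comes from a scheduling problem. Each unstable mode requests a geometrically distributed time slot, and the requests are adjusted, at least cost in relative entropy, so that no slot carries more than unit load. The critical lookahead is, up to the stated error, the number of full slots. Above it the system is second-moment stabilizable. Below it, a generic initial state diverges almost surely under every strategy. We also give an asymptotically tight single-letter criterion for non-normal gain matrices that are weakly unstable and not exponentially close to marginal.

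## I. Introduction

An underactuated system is steered by combining actions taken at different times, so its controller benefits from knowing how later actions will enter. We quantify this benefit for

$$\mathcal S:\qquad \mathbf X[n+1]=A\mathbf X[n]+\mathbf B[n]u[n]. \tag{1}$$

The state lies in $\mathbb R^d$, the gain $A$ is fixed, and $u[n]$ is scalar. The directions $\mathbf B[n]$ are independent and uniform on the unit sphere. A controller with *lookahead* $k$ knows the directions up to $\mathbf B[n+k]$ when it chooses $u[n]$.

Arya, Chiu and Ranade [1] solved the case $k=0$ for symmetric $A$. Their threshold for second-moment stabilizability can be written as

$$\sum_{i:|\lambda_i|>1}\bigl(1-|\lambda_i|^{-2}\bigr)=1. \tag{2}$$

At the other extreme, lookahead $d-1$ lets the controller of a nonsingular system reach the origin exactly. Lookahead and non-symmetric gains are both left open in [1]. This paper treats the whole range between the two extremes, asymptotically in the number of unstable modes.

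The summand in (2) is the first term of the geometric distribution $(1-|\lambda_i|^{-2})|\lambda_i|^{-2j}$, $j\ge0$. If mode $i$ requests time slot $j$ with this probability, then (2) asks whether slot $0$ is overloaded. We show that when it is, the length of the resulting congestion is asymptotically the lookahead required.

### A. Related work

The effect of unpredictable actuation is visible in the contrast between dropped observations [2] and dropped controls [3], [4]. Ramnarayan, Ranade and Sahai [5] showed that non-causal knowledge of the drops can greatly help a controller. Control capacity [6] measures the value of side information for scalar systems and comes with a strong converse.

The closest work on lookahead is by Hariyoshi, Ranade and Sahai [7]. They compute the value of knowing future directions when the state is also spun by a uniformly random rotation at each step. The spin restores isotropy and makes a greedy strategy optimal. The paper [1] removes the spin for $k=0$ by using a greedy strategy in a weighted norm, and we build on that idea. We know of no earlier threshold for (1) with intermediate lookahead and eigenvalues of unequal modulus.

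With lookahead, (1) is a Markov jump system whose mode is the window of known directions. The coupled Riccati equations for such systems [8] then have one unknown matrix for every possible window. We do not solve them. Our weight comes from minimum-energy control, which also governs stabilization under a signal-to-noise constraint [9].

The scheduling problem is an I-projection [10], closely related to matrix scaling [11]. We connect it to (1) through Girko's equations for random matrices with a variance profile [12], [13]. The observation that matrix scaling simplifies these equations appears in [14]. Our profiles can be arbitrarily ill-conditioned, so we prove the estimate we need.

### B. Main contributions

Theorem III.1 gives the critical lookahead of every normal gain matrix with $m\ge2$ unstable eigenvalues, within $O(m^{11/12}\log m)$. Its converse holds almost surely, so weakening the notion of stability does not change the answer at this precision.

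Two consequences hold for normal gains as $d\to\infty$. Lookahead $\kappa d$, with $0<\kappa<1$, has a worst-case control capacity of $1/(2(1-\kappa))$ nats per step. Also, unlike in (2), enlarging unstable eigenvalues can make an unstabilizable system stabilizable.

Theorem III.3 treats non-normal gains under a two-sided bound on a Gramian. It locates the threshold through one expectation over a single window.

Section II sets up the problem and Section III states the results. Section IV works out an example. Section V proves the main theorem from lemmas that are established in the appendices.

## II. Problem Setup

A strategy with lookahead $k\ge0$ chooses $u[n]$ as a measurable function of the fixed initial state $X[0]$ and of $\mathbf B[0],\dots,\mathbf B[n+k]$. These data determine the current and past states.

**Definition II.1.** The system $\mathcal S$ is *second-moment stabilizable with lookahead $k$* if, for every $X[0]$, some such strategy achieves $\limsup_n\mathbb E|\mathbf X[n]|^2<\infty$. The least such $k$ is the *critical lookahead* $k^*(A)$.

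The system is *strongly unstabilizable with lookahead $k$* if, for every $X[0]$ outside some proper subspace, every such strategy has $\liminf_n n^{-1}\log|\mathbf X[n]|>0$ almost surely.

Let $E_s$ be the invariant subspace belonging to the eigenvalues of modulus at most $1$. Let $A_u$ be the compression of $A$ to $E_s^\perp$, and let $m=\dim E_s^\perp$. We assume throughout that the powers of $A$ are bounded on $E_s$. This is automatic if $A$ is normal or has no eigenvalue of modulus $1$.

**Proposition II.2.** Consider $x_{n+1}=A_ux_n+b_nu_n$, where the $b_n$ are independent standard Gaussian vectors in $\mathbb R^m$, with lookahead $k$.

1. If this system is strongly unstabilizable, so is $\mathcal S$.
2. If for every $x_0$ some strategy makes $\mathbb E|x_n|^2+\mathbb Eu_n^2$ decay exponentially, then $\mathcal S$ is second-moment stabilizable.
3. If $A$ is normal, $A_u$ may be replaced by the diagonal matrix of the moduli of its eigenvalues.

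*Proof.* First take Gaussian directions in (1). The projection of the state onto $E_s^\perp$ obeys the stated recursion. The remaining components of the directions are independent of the projected ones and can be conditioned on. Under the hypothesis of 2, the component of the state in $E_s$ is a power-bounded system with an input that is summable in $L^2$. This gives 1 and 2 for Gaussian directions.

A strategy for spherical directions becomes one for Gaussian directions on dividing by their lengths. Conversely, given a Gaussian strategy, average the applied input over the lengths, which are independent of the directions. This preserves the lookahead and, by Jensen's inequality, does not increase second moments.

For 3, write $A_u=OS$ with $O$ orthogonal, $S\succ0$ and $OS=SO$. Then $O^{-n}x_n$ obeys the same model with gain $S$, which is orthogonally diagonalizable. ∎

All proofs below concern this Gaussian system, so in them $A=A_u$ and $d=m$.

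*Notation:* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Logarithms are natural, and constants in $O(\cdot)$ are absolute. For $P\succ0$ and a subspace $V$, the *shorted matrix* $P_V$ [15] is defined by

$$x^TP_Vx=\min_{v\in V}(x+v)^TP(x+v).$$

It increases with $P$ and decreases as $V$ grows. If the columns of $N$ are an orthonormal basis of $V^\perp$ and $b\notin V$, then

$$P_V=N(N^TP^{-1}N)^{-1}N^T,\qquad P_{V+\mathbb Rb}=P_V-\frac{P_Vbb^TP_V}{b^TP_Vb}. \tag{3}$$

## III. Main Results

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of modulus greater than $1$, with multiplicity. Set

$$a_i=\log|\lambda_i|^2,\qquad g_i=1-e^{-a_i},\qquad q_{ij}=g_ie^{-a_ij}\quad(j=0,1,\dots).$$

The *schedule* of $A$ is the solution $\pi_{ij}\ge0$ of

$$\min_\pi\ \sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{q_{ij}}\quad\text{subject to}\quad \sum_j\pi_{ij}=1\ \ \forall i,\qquad \sum_i\pi_{ij}\le1\ \ \forall j. \tag{4}$$

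We call $\sum_i\pi_{ij}$ the *load* of slot $j$. Let $J(A)$ be the number of slots of load exactly $1$.

**Theorem III.1.** There is an absolute constant $C$ such that, for every real normal matrix $A$ with $m\ge2$ eigenvalues of modulus greater than $1$:

1. If $k\ge J(A)+Cm^{11/12}\log m$, then $\mathcal S$ is second-moment stabilizable with lookahead $k$.
2. If $k\le J(A)-Cm^{11/12}\log m$, then $\mathcal S$ is strongly unstabilizable with lookahead $k$.

In particular, $k^*(A)=J(A)+O(m^{11/12}\log m)$.

The theorem is informative only for large $m$, and we do not claim that the exponent is optimal. The formula does reproduce the known threshold in every dimension, since $J(A)=0$ exactly when $\sum_ig_i<1$.

**Corollary III.2.** Fix $\kappa\in(0,1)$ and $c>0$. Let $k=\lceil\kappa d\rceil$, with $d$ sufficiently large in terms of $\kappa$ and $c$. If $c<\frac1{2(1-\kappa)}$, every normal $A$ with $\sum_{i\le m}\log|\lambda_i|\le c$ is second-moment stabilizable. If $c>\frac1{2(1-\kappa)}$, the gain $A=e^{c/d}I$ is strongly unstabilizable.

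For a gain that need not be normal, define

$$G=\Bigl(\sum_{j\ge0}A_u^{-j}(A_u^{-j})^T\Bigr)^{-1}, \tag{5}$$

$$V^{(k)}=\operatorname{span}\{A_ub_1,A_u^2b_2,\dots,A_u^kb_k\},\qquad \Phi_k=\mathbb E\operatorname{tr}G_{V^{(k)}}. \tag{6}$$

Thus $\Phi_k$ is the mean squared $G$-distance from a new direction to the span of the $k$ preceding ones, transported by the dynamics. For symmetric $A$, $\Phi_0$ is the left side of (2).

**Theorem III.3.** Let $m$ exceed an absolute constant, and suppose that $e^{-m^{1/4}}I\preceq G\preceq m^{-3/4}I$. With lookahead $k$, the system is second-moment stabilizable if $\Phi_k\le1-m^{-1/10}$. It is strongly unstabilizable if $\Phi_k\ge1+m^{-1/10}$.

The hypothesis holds, for example, if all singular values of $A_u$ lie between $1+e^{-m^{1/4}}$ and $1+\frac12m^{-3/4}$.

The proof of Theorem III.1 has three parts. We first show that the weighted distance from the predicted state to the span of the known directions drifts down or up according to whether $\operatorname{tr}G_V$ is below or above $1$. This requires $\|G_V\|$ to be small. We then show that a sufficiently long window cancels the strongly unstable modes, so that $\|G_V\|$ is small even when $\|G\|$ is not. Finally, we use the schedule to evaluate the trace.

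## IV. An Illustrative Two-Rate Example

We first record the structure of the schedule, which is also needed in the general proof. Write $J=J(A)$ and $\rho_i=\sum_{j\ge J}\pi_{ij}$.

**Lemma IV.1.** Problem (4) has a unique solution, which satisfies

$$\pi_{ij}=\frac{q_{ij}f_j}{Z_i},\qquad Z_i=\sum_jq_{ij}f_j,\qquad f_j=\min\Bigl\{1,\Bigl(\sum_i\frac{q_{ij}}{Z_i}\Bigr)^{-1}\Bigr\}. \tag{7}$$

The full slots are $0,\dots,J-1$, and $J\le m-1$. The sequence $f$ is nondecreasing and log-concave, and $f_j=1$ for $j\ge J$. Moreover,

$$\pi_{ij}\le g_i\sum_{l\ge j}\pi_{il},\qquad \pi_{iJ}=g_i\rho_i,\qquad \sum_i\rho_i=m-J. \tag{8}$$

The proof is in Appendix A. For $A=\lambda I$ with $\lambda>1$, the lemma shows that $J$ is the least $k\geq 0$ with $(d-k)(1-\lambda^{-2})<1$.

Now let $d$ be even. Let $A_h$ be diagonal, with $d/2$ slow modes of rate $a_i=2/d$ and $d/2$ fast modes of rate $a_i=h/d$.

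**Proposition IV.2.** Let $k=\lceil0.55d\rceil$ with $d$ large. The gains $A_2$ and $A_d$ are second-moment stabilizable, whereas $A_4$ is strongly unstabilizable.

*Proof.* By Theorem III.1 it suffices to estimate $J$. For $h=2$ the preceding formula gives $J/d\to1/2$. For $h>2$, (7) shows that the ratio of fast load to slow load falls by the factor $e^{-(h-2)/d}$ per slot.

Take $h=4$. The load of slot $J$ lies between $e^{-4/d}$ and $1$. Along a subsequence, let $J/d\to\kappa$ and let the fast load of slot $J$ tend to $y$. Summing the total mass and the fast mass gives

$$\kappa+\frac y4+\frac{1-y}2=1,\qquad \frac12\log\bigl(1-y+ye^{2\kappa}\bigr)+\frac y4=\frac12 .$$

Eliminating $\kappa$ leaves $1-y+ye^{1+y/2}-e^{1-y/2}=0$. The left side is increasing on $[0,1]$, and its root is $y\approx0.471$. Hence $J/d\to\frac12+\frac y4\approx0.618$.

Take $h=d$, and suppose $J\ge d/2+5\log d$. One of the first $d/2+1$ slots has slow load at least $1/d$. The fast load of slot $J-1$ is therefore $o(1)$, and the slow load of slot $J$ is $1-o(1)$. By (8), $\sum_i\rho_i\ge(1-o(1))d/2$. So in all cases $J\le d/2+o(d)$. ∎

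A very fast mode takes up about one early slot and does not disturb the others. A moderately fast mode also competes for the later slots, which lengthens the congestion.

## V. Proof of Thm. III.1

### A. A greedy strategy with lookahead

Let $\mathcal F_n=\sigma(b_0,\dots,b_{n+k-1})$. For a weight $G\succ0$, put

$$V_n=\operatorname{span}\{A^{k-l}b_{n+l}:0\le l<k\},\qquad U_n=V_n+\mathbb Rb_{n+k},$$

$$\hat x_n=A^{k+1}x_n,\qquad R_n=\hat x_n^TG_{V_n}\hat x_n .$$

Both $x_n$ and $V_n$ are $\mathcal F_n$-measurable, and $b_{n+k}$ is independent of $\mathcal F_n$. Each $V_n$ has the law of $V^{(k)}$.

The states reachable at time $n+k+1$ form the set $\hat x_n+U_n$. The minimization over $V_{n+1}$ in the definition of $R_{n+1}$ is a minimization over $u_{n+1},\dots,u_{n+k}$. Therefore

$$\min_{u_n}R_{n+1}=\min_{z\in\hat x_n+U_n}z^TA^TGAz=\hat x_n^T(A^TGA)_{U_n}\hat x_n . \tag{9}$$

The *greedy strategy* computes the minimizing plan $(u_n,\dots,u_{n+k})$ of least norm and applies its first entry.

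**Proposition V.1.** Let $A$ be nonsingular, let $\mu I\preceq G\prec I$ with $\mu>0$, and put $H=(G^{-1}-I)^{-1}$. Let $\delta>0$ be smaller than a suitable absolute constant. Let $\mathcal E$ be a measurable set of subspaces on which $\|G_V\|\le\delta^4$, and suppose that $V=V^{(k)}$ satisfies

$$\mathbb E\bigl[\mathbf 1\{V\notin\mathcal E\}(1+\|H_V\|)^{2k+2}\bigr]\le\delta^2\mu^2. \tag{10}$$

(a) If $A^TGA\preceq H$ and $\operatorname{tr}G_V\le1-\delta$ on $\mathcal E$, some strategy makes $\mathbb E|x_n|^2+\mathbb Eu_n^2$ decay exponentially.

(b) If $A^TGA\succeq H$ and $\operatorname{tr}G_V\ge1+\delta$ on $\mathcal E$, the system is strongly unstabilizable.

The proof is in Appendix B. The weight (5) satisfies $A^TGA=H$. Since $G_V=0$ almost surely when $k\ge d$, part (a) shows that lookahead $d$ always suffices. After enlarging $C$, we may therefore assume that $d$ exceeds any absolute constant.

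### B. Three lemmas for diagonal gains

Let $A=\operatorname{diag}(e^{a_i/2})$. Call a mode *idle* if $g_i<d^{-3}$. We consider two systems:

- The *upper system* keeps all modes and has weight $G=\operatorname{diag}(\max\{g_i,d^{-3}\})$. Here $A^TGA\preceq H$.
- The *lower system* deletes the idle modes and has weight $G=\operatorname{diag}(g_i)$. Here $A^TGA=H$.

In both, $\mu=d^{-3}$ is admissible. As in Proposition II.2, strong unstabilizability of a subset of the modes implies that of the whole system.

In either system, let $\mathcal I$ be the set of retained modes and define $\Phi_k$ by (6) with its weight. The symbols $d,J,\pi,\rho$ still refer to the original system. Let $\Pi^{(k)}$ be the orthogonal projection onto $(G^{1/2}V^{(k)})^\perp$, so that $G_{V^{(k)}}=G^{1/2}\Pi^{(k)}G^{1/2}$. For an absolute constant $K\ge8$ chosen below, set

$$\epsilon=d^{-11/12},\qquad\delta=d^{-1/12},\qquad s=\lceil K\epsilon^{-1}\log d\rceil,\qquad \nu=\#\{i:a_i>\epsilon\},$$

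$$\Psi_k=\sum_{i\in\mathcal I:\,a_i<2\epsilon}G_{ii}\,\mathbb E\Pi^{(k)}_{ii}.$$

Then $\Psi_k\le\Phi_k$, and $\Psi_k$ is nonincreasing in $k$. The following lemmas are proved in Appendices D–F.

**Lemma V.2.** In both systems, $\Phi_{k+1}\le(1-1/d)\Phi_k+d^{-2}$.

**Lemma V.3.** Let $\nu+2s\le k\le d$. In both systems, $\Phi_k\le\Psi_k+2/d$. If $\Phi_k\le1-3\delta$ in the upper system, the conclusion of Proposition V.1(a) holds. If $\Phi_k\ge1+3\delta$ in the lower system, that system is strongly unstabilizable.

**Lemma V.4.** In both systems, $\sum_{i\in\mathcal I}\bigl|\mathbb E\Pi^{(J)}_{ii}-\rho_i\bigr|=O(d^{5/6}\log d)$.

Lemma V.4 gives the schedule its meaning: $\rho_i$ is approximately the fraction of mode $i$ that a window of length $J$ cannot reach. Together with (8), it gives

$$\Bigl|\Psi_J-\sum_{i:\,a_i<2\epsilon}\pi_{iJ}\Bigr|\le O(\epsilon d^{5/6}\log d)+d^{-2}\le\frac s{4d}, \tag{11}$$

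where the last inequality fixes our choice of $K$.

### C. Achievability

We show that lookahead $J+4s$ suffices. We may assume that $J+4s<d$.

Slot $J$ is not full, so $\sum_ig_i\rho_i<1$. Modes with $a_i>\epsilon$ have $g_i\ge\epsilon/2$, and hence

$$\nu\le\sum_i(1-\rho_i)+\sum_{a_i>\epsilon}\rho_i\le J+2/\epsilon\le J+s .$$

Lemma V.3 thus applies for $J+3s\le k\le d$. In the upper system, it combines with (11) to give

$$\Phi_{J+3s}\le\Psi_J+\frac2d\le1+\frac s{4d}+\frac2d .$$

Applying Lemma V.2 $s$ times yields

$$\Phi_{J+4s}\le\Bigl(1-\frac1d\Bigr)^s\Bigl(1+\frac s{4d}+\frac2d\Bigr)+\frac1d\le1-\frac s{2d}\le1-3\delta .$$

Lemma V.3 and Proposition II.2 now give second-moment stabilizability.

### D. Converse, Case 1: $J\le\nu+4s$

Let $k\le J-5s$, so that $k\le\nu-s$. Keep only the $\nu$ modes with $a_i>\epsilon$, and use (9) with weight $I$. Every strategy satisfies

$$R_{n+1}\ge e^\epsilon\,\hat x_n^TI_{U_n}\hat x_n .$$

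Put $D=\dim V_n^\perp$. Given $\mathcal F_n$ and $R_n>0$, isotropy shows that $\hat x_n^TI_{U_n}\hat x_n/R_n$ has the law of $\chi^2_{D-1}/(\chi^2_{D-1}+\chi_1^2)$, with independent chi-square variables. For $D\ge4$, its logarithm has finite variance and

$$\mathbb E\log\frac{\chi^2_{D-1}}{\chi^2_{D-1}+\chi^2_1}\ge-\mathbb E\frac{\chi_1^2}{\chi^2_{D-1}}=-\frac1{D-3}. \tag{12}$$

Here $D\ge s$, so $\epsilon-1/(D-3)>0$. If $x_0\ne0$, then $R_0>0$ almost surely. By the strong law of large numbers, $R_n$ grows exponentially. So does $|x_n|$, because $R_n\le|A^{k+1}x_n|^2$.

### E. Converse, Case 2: $J>\nu+4s$

The first $\nu+1$ slots are full, and the modes with $a_i>\epsilon$ supply at most $\nu$ of their mass. In one of these slots, the modes with $a_i\le\epsilon$ therefore have load at least $1/d$.

By (7), the ratio of the load from $\{a_i\ge2\epsilon\}$ to the load from $\{a_i\le\epsilon\}$ is multiplied by at most $e^{-\epsilon}$ per slot. The load from $\{a_i\ge2\epsilon\}$ in slot $J-1$ is thus at most $de^{-4\epsilon s}\le1/d$. That slot is full and $f_J\ge f_{J-1}$, so

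$$\sum_{a_i<2\epsilon}\pi_{iJ}\ge e^{-2\epsilon}(1-1/d)\ge1-3\epsilon .$$

In the lower system, (11) gives $\Phi_J\ge1-3\epsilon-s/(4d)$. Lemma V.2 then gives

$$\Phi_{J-s}\ge\Bigl(1+\frac sd\Bigr)\Bigl(\Phi_J-\frac1d\Bigr)\ge1+\frac s{2d}\ge1+3\delta .$$

Since $J-s\ge\nu+2s$, Lemma V.3 shows that the system is strongly unstabilizable with lookahead $J-s$, and hence with any smaller lookahead. This completes the proof of Theorem III.1. ∎

## VI. Conclusions and Future Work

For normal gains with many unstable modes, the lookahead needed for stabilization is asymptotically the length of the congestion in an entropic schedule of those modes. We have not determined the true size of $k^*(A)-J(A)$. Non-normal gains outside the range of Theorem III.3 also remain open, as do noisy forecasts of the directions.

## VII. Appendices

We use two standard inequalities [16]. The Gaussian Poincaré inequality states that $\operatorname{Var}F\le\sum_l\sigma_l^2\,\mathbb E(\partial_lF)^2$ for a Lipschitz function of independent Gaussians with variances $\sigma_l^2$. The bounded-differences inequality states that if each of $k$ independent arguments can change $F$ by at most $c$, then

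$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-2t^2/(kc^2)}. \tag{13}$$

Inequality (13) applies to $F=\operatorname{tr}(P\Pi^{(k)})$ for any fixed $0\preceq P\preceq cI$. Indeed, replacing one $b_j$ changes $\Pi^{(k)}$ by a difference of two projections of rank at most one.

### A. Proofs of Lemma IV.1 and Corollary III.2

Set $f_j=1$ for $j\ge m$. Formula (7) for $j<m$ defines a continuous map of $[0,1]^m$ into itself, which has a fixed point by Brouwer's theorem.

At this point, $t_j=\sum_iq_{ij}/Z_i$ is strictly decreasing and log-convex. If $t_{m-1}\ge1$, the first $m$ slots would hold all the mass, contradicting $\pi_{im}>0$. So (7) holds for every $j$, and slot $j$ has load $\min\{1,t_j\}$. This gives the assertions about $J$ and $f$. The relations (8) follow from the monotonicity of $f$ by summing geometric series.

Let $\pi'$ be feasible, with loads $\ell_j'$. Its objective exceeds that of $\pi$ by

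$$\sum_{i,j}\pi'_{ij}\log\frac{\pi'_{ij}}{\pi_{ij}}+\sum_{j<J}(\ell'_j-1)\log f_j .$$

Both terms are nonnegative, and the first vanishes only if $\pi'=\pi$. This proves the lemma.

For the corollary, $d$ again denotes the full dimension. Suppose $J\ge1$ and put $\rho_i'=\sum_{j\ge J-1}\pi_{ij}$. Since $\pi_{ij}\propto f_je^{-a_ij}$, this tail is nonincreasing in $a_i$. By (8) and Chebyshev's sum inequality,

$$1\le\sum_ig_i\rho_i'\le\frac{m-J+1}m\sum_ig_i\le\frac{m-J+1}{m}\,2c .$$

Thus $J\le1+d\max\{0,1-\frac1{2c}\}$ in all cases. For $A=e^{c/d}I$, we have $J/d\to\max\{0,1-\frac1{2c}\}$. Theorem III.1 gives both claims when $m\ge2$, and lookahead $1$ suffices when $m\le1$. ∎

### B. Proof of Proposition V.1

**One step.** Fix $V$, and put $W=G_V$ and $\tau=\operatorname{tr}W$. Fix $x$ with $x^TWx=1$. For a standard Gaussian $b$, define

$$U=V+\mathbb Rb,\qquad W'=G_U,\qquad Y=x^TH_Ux,$$

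$$\beta=|Wx|^2,\qquad\zeta=b^TWx,\qquad Q=b^TWb,\qquad\omega=\zeta^2/Q .$$

By (3), the nonzero eigenvalues of $W$ are at least $\mu$, so $\mu\le\beta\le\|W\|$. Also by (3), $x^TW'x=1-\omega$ and

$$H_U=W'(I-W')^{-1}. \tag{14}$$

It follows that

$$Y=1-\omega+(W'x)^T(I-W')^{-1}(W'x),\qquad Y\le1+\|H_V\|. \tag{15}$$

Now let $V\in\mathcal E$. Then $|W'x-Wx|^2=\zeta^2|Wb|^2/Q^2\le\delta^4\omega$. Expanding the square and using (15) gives

$$\bigl||W'x|^2-\beta\bigr|\le2\delta^2(\omega+\beta),\qquad|Y-(1+\beta-\omega)|\le3\delta^2(\omega+\beta). \tag{16}$$

*Suppose $\tau\le1-\delta$.* Put $\tilde\omega=\zeta^2/(Q+\delta/2)\le\omega$. We have $\mathbb E\zeta^2=\beta$ and $\mathbb E[\zeta^2Q]=\beta\tau+2x^TW^3x$. The Cauchy–Schwarz inequality and $\mathbb E\zeta^4=3\beta^2$ give

$$\mathbb E\tilde\omega\ge\frac{\beta}{\tau+2\delta^4+\delta/2},\qquad\mathbb E\tilde\omega^2\le\frac{12\beta^2}{\delta^2}\le12\delta^2\beta .$$

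By (16), $0\le Y\le1+(1+3\delta^2)\beta-(1-3\delta^2)\tilde\omega$. Squaring and taking expectations,

$$\mathbb EY^2\le1-\delta\beta+O(\delta^2\beta)\le1-\delta\mu/2. \tag{17}$$

*Suppose $\tau\ge1+\delta$.* Let $W''$ be $G$ shorted along $V+\mathbb Rx+\mathbb RWx$, and put $Q''=b^TW''b$. Then

$$Q-\zeta^2=b^TG_{V+\mathbb Rx}b\ge Q''.$$

The variable $Q''$ is independent of $\zeta$ because $W''Wx=0$. By (3), $\operatorname{tr}W''\ge\tau-2\delta^4$. In particular $W''$ has large rank, so Gaussian integration by parts applies to the field $W''b/Q''$:

$$1=\mathbb E\Bigl[\frac{\operatorname{tr}W''}{Q''}-\frac{2|W''b|^2}{(Q'')^2}\Bigr]\ge(\tau-4\delta^4)\,\mathbb E\frac1{Q''}.$$

Hence $\mathbb E[\omega/(1-\omega)]\le\beta/(\tau-4\delta^4)$. By (15), $Y\ge(1-\omega)(1+|W'x|^2)$, where $|W'x|^2\le\delta^4$. Using (16),

$$\mathbb E\log Y\ge(1-\delta^4)\mathbb E|W'x|^2-\frac\beta{\tau-4\delta^4}\ge\beta\bigl(\delta-O(\delta^2)\bigr)\ge\frac{\delta\mu}2. \tag{18}$$

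**Proof of (a).** Use the greedy strategy. Let $r_n=1-\delta\mu/2$ if $V_n\in\mathcal E$, and $r_n=(1+\|H_{V_n}\|)^2$ otherwise. By (9), (15) and (17), $R_n^2/\prod_{j<n}r_j$ is a supermartingale.

The variables $r_j$ with indices congruent modulo $k+1$ are independent. Hölder's inequality and (10) therefore give

$$\mathbb E\prod_{j<\ell(k+1)}r_j\le(\mathbb Er_0^{k+1})^\ell\le(1-\delta\mu/2+\delta^2\mu^2)^\ell .$$

By the Cauchy–Schwarz inequality, $\mathbb ER_{\ell(k+1)}\to0$ as $\ell\to\infty$.

The planned controls may have heavy tails, so we truncate them. Let $z_n$ be the minimizer in (9), and put $z_{-1}=A^kx_0$. Each plan and each $z_n$ is a random matrix times $x_0$. Moreover, $z_n^TA^TGAz_n=R_{n+1}$ is integrable for $n\ge0$. Choose $n_0$ so that the matrix of $z_{n_0}$ has expected squared Frobenius norm at most $1/4$, and put $N=n_0+k+1$.

Accept new plans only up to time $n_0$, and only until the first plan whose matrix has norm greater than $M$. After that, finish the last accepted plan, if there is one, and apply zero controls until time $N$.

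The resulting $|x_N|$ is at most a constant, independent of $M$, times $\sum_{n=-1}^{n_0}|z_n|$. Also $x_N\to z_{n_0}$ almost surely as $M\to\infty$. By dominated convergence, some $M$ gives $\mathbb E|x_N|^2\le|x_0|^2/2$ for all $x_0$.

This strategy has $|u_n|\le M|x_0|$ and uses only $b_0,\dots,b_{N-1}$. Repeating it on consecutive blocks of length $N$ proves (a).

**Proof of (b).** The bounds on $\mathcal E$ force $\dim V^\perp\ge\delta^{-4}\ge4$. If $x_0\ne0$, then $R_0>0$ almost surely. For any strategy, (9) gives $R_{n+1}\ge Y_nR_n$, where $Y_n=\hat x_n^TH_{U_n}\hat x_n/R_n$. For every window,

$$\mu\,\frac{\hat x_n^TI_{U_n}\hat x_n}{\hat x_n^TI_{V_n}\hat x_n}\le Y_n\le1+\|H\| .$$

By (12), $\log Y_n$ has uniformly bounded conditional second moments, and its conditional mean is at least $\log\mu-1\ge-1/\mu$. When $V_n\in\mathcal E$, this mean is at least $\delta\mu/2$ by (18).

Let $p=\mathbb P(V\notin\mathcal E)\le\delta^2\mu^2$. The strong laws for martingale differences and for the stationary, finitely dependent sequence $V_n$ give

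$$\liminf_n\frac1n\log R_n\ge(1-p)\frac{\delta\mu}2-\frac p\mu>0\quad\text{almost surely}.$$

Since $R_n\le|A^{k+1}x_n|^2$, part (b) follows. ∎

### C. Proof of Theorem III.3

We may assume $k<m$. Take the weight (5), with $\mu=e^{-m^{1/4}}$ and $\delta=\frac12m^{-1/10}$. Then $\|G_V\|\le m^{-3/4}\le\delta^4$ for every $V$.

Let $\mathcal E=\{V:|\operatorname{tr}G_V-\Phi_k|\le\delta\}$. Inequality (13), with $P=G$, gives $\mathbb P(V\notin\mathcal E)\le2e^{-m^{3/10}/2}$. Since $(1+\|H\|)^{2k+2}\le e^{O(m^{1/4})}$, condition (10) holds for large $m$. Proposition V.1 gives both assertions. ∎

### D. Proof of Lemma V.2

Let $V=V^{(k)}$ and $U=V+\mathbb Rb$, with $b$ an independent standard Gaussian. Then $AU$ has the law of $V^{(k+1)}$, and

$$G_{AU}=A^{-1}(AGA)_UA^{-1}\preceq A^{-1}H_UA^{-1}.$$

The idle modes contribute at most $d^{-2}$ to $\operatorname{tr}G_{AU}$. On the other modes, $A^{-2}=I-G$. Using $G\succeq G_U$ and (14),

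$$\operatorname{tr}G_{AU}-d^{-2}\le\operatorname{tr}\bigl(H_U(I-G)\bigr)\le\operatorname{tr}\bigl(H_U(I-G_U)\bigr)=\operatorname{tr}G_U .$$

Put $W=G_V$, which we may assume is nonzero. By (3) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}W-\operatorname{tr}G_U=\frac{b^TW^2b}{b^TWb}\ge\frac{b^TWb}{|b|^2}.$$

Given $V$, the last expression has mean at least $\operatorname{tr}W/d$. ∎

### E. Proof of Lemma V.3

Let $V=V^{(k)}$. Say that a mode $i$ with $a_i\ge2\epsilon$ *fails* if $(H_V)_{ii}>d^{-2}$.

**Failures are rare.** Consider the columns $e^{-\epsilon j/2}A^jb_j$ for $s<j\le k$. There are at least $\nu+s$ of them. Split the resulting matrix into a block $M$, formed by the $\nu$ rows with $a_l>\epsilon$, and the remaining block $M'$. The entries of $M'$ have variance at most $1$. Those in row $i$ of $M$ have variance at least $e^{a_is/2}$.

The least-norm solution of $Mw=e_i$ has $1/|w|$ equal to the distance from row $i$ to the span of the other rows. Conditioning on those rows shows that $|w|^{-2}$ stochastically dominates $e^{a_is/2}\chi_s^2$.

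Since $H_{ll}\le1$ on the rows of $M'$, we have $(H_V)_{ii}\le|M'w|^2$. Given $M$, this is stochastically dominated by $|w|^2\chi_d^2$. For $p=\lfloor s/4\rfloor$, we have $\mathbb E(\chi_d^2)^p\le(2d)^p$ and $\mathbb E(\chi_s^2)^{-p}\le1$. Since $a_is\ge16\log d$, Markov's inequality gives

$$\mathbb P(i\text{ fails})\le\bigl(2d^3e^{-a_is/2}\bigr)^p\le e^{-a_is^2/20}. \tag{19}$$

**Failures contribute little.** The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Apply this to $H_V\preceq H$ with three blocks: the modes with $a_i<2\epsilon$, the other modes that do not fail, and the modes that fail.

The first two blocks contribute at most $e^{2\epsilon}-1+1/d\le3\epsilon$. If some mode fails and $a_*$ is the largest failing rate, then

$$1+\|H_V\|\le3\epsilon+e^{a_*}\le e^{5a_*/2}.$$

By (19),

$$\mathbb E\bigl[\mathbf 1\{\text{some mode fails}\}(1+\|H_V\|)^{2k+2}\bigr]\le\sum_{a_i\ge2\epsilon}e^{a_i(10d-s^2/20)}\le e^{-d^{2/3}}. \tag{20}$$

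This bound does not depend on how large the eigenvalues are.

**The good set.** Put $\tau'=\sum_{a_i<2\epsilon}(G_V)_{ii}$, so that $\mathbb E\tau'=\Psi_k$. The difference $\operatorname{tr}G_V-\tau'$ is at most $1/d$ when no mode fails, and at most $d$ always. With (20), this gives $\Phi_k\le\Psi_k+2/d$.

Let $\mathcal E$ be the set on which no mode fails and $|\tau'-\Psi_k|\le\delta$. On $\mathcal E$,

$$\|G_V\|\le3\epsilon\le\delta^4,\qquad|\operatorname{tr}G_V-\Phi_k|\le2\delta .$$

By (20) and by (13) with $c=2\epsilon$, the left side of (10) is at most

$$e^{-d^{2/3}}+2e^{12\epsilon d}e^{-d^{2/3}/2}\le\delta^2d^{-6}.$$

Proposition V.1 now gives both remaining assertions. ∎

### F. Proof of Lemma V.4

We first need a helper result. It is a case of Girko's equations [12], [13] in which the solution is constant.

**Lemma VII.1.** Let $0<\eta\le1/6$. Let $S$ have independent centered Gaussian entries with variances $p_{ij}\le\eta^4$. Suppose that $\sigma_i=1-\sum_jp_{ij}$ and $\sigma_j'=1-\sum_ip_{ij}$ are all at least $\eta$. With $\Sigma=\operatorname{diag}(\sigma_i)$ and $\Sigma'=\operatorname{diag}(\sigma'_j)$,

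$$\bigl|\mathbb E\bigl[(\Sigma+S\Sigma'^{-1}S^T)^{-1}\bigr]_{ii}-1\bigr|\le6\eta\quad\text{for every }i.$$

*Proof.* Let

$$T=\begin{pmatrix}\Sigma&S\\-S^T&\Sigma'\end{pmatrix}^{-1}.$$

Then $\|T\|\le1/\eta$. Both diagonal blocks of $T$ are positive definite, and the first is the inverse in the statement.

Index the rows and columns of $S$ together by $v,w$. Extend $p$ symmetrically, with zeros on the diagonal blocks, and write $\sigma_v=1-\sum_wp_{vw}$. Gaussian integration by parts in $(T^{-1}T)_{vv}=1$ gives

$$1=\sigma_v\mathbb ET_{vv}+\sum_wp_{vw}\mathbb E[T_{vv}T_{ww}]-\sum_wp_{vw}\mathbb ET_{wv}^2 .$$

The last sum is at most $\eta^2$. For a fixed diagonal $P$, the Poincaré inequality gives

$$\operatorname{Var}\operatorname{tr}(PT)\le2\eta^4\,\mathbb E\|TPT\|_F^2\le2\|P\|_F^2 .$$

The covariance of $T_{vv}$ and $\sum_wp_{vw}T_{ww}$ is therefore at most $2\eta^2$ in absolute value. So $y_v=\mathbb ET_{vv}>0$ satisfies

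$$\Bigl|y_v\Bigl(\sigma_v+\sum_wp_{vw}y_w\Bigr)-1\Bigr|\le3\eta^2 .$$

Let $y_*=\max_v\max\{y_v,1/y_v\}$ and $\bar y=\eta+(1-\eta)y_*$. The inner bracket lies in $[1/\bar y,\bar y]$. Hence $y_*\le\bar y/(1-3\eta^2)$, which rearranges to $y_*\le1/(1-3\eta)$. ∎

We now prove Lemma V.4. The case $J=0$ is trivial. The plan is to rescale the window until it is nearly block diagonal, with one block covered by Lemma VII.1.

**Step 1: splitting modes and slots.** Put

$$\eta=d^{-1/6},\qquad\gamma=d^{-5/6},\qquad L=\lceil4\gamma^{-1}\log d\rceil .$$

By the pigeonhole principle, some interval $(\alpha-\gamma,\alpha+\gamma)\subset[\eta^4/2,\eta^4]$ contains only $O(d^{5/6})$ of the rates $a_i$. Call those modes *middle*. Call a mode *fast* if $a_i\ge\alpha+\gamma$, and *slow* if it is not idle and $a_i\le\alpha-\gamma$.

Let $j_0\le J$ be the first $j$ with $f_{j+1}/f_j\le e^\alpha$. Call a slot *early* if $j<j_0$, and *late* if $j_0\le j<J$. By (7) and the log-concavity of $f$,

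$$\pi_{ij}\le\pi_{ij_0}e^{-\gamma|j-j_0|}\quad\text{if $i$ is fast and $j\ge j_0$, or $i$ is slow and $j\le j_0$}. \tag{21}$$

Since $\sum_i\pi_{ij_0}\le1$, each of these two regions has total mass $O(1/\gamma)$. Consequently there are at most $j_0+O(L)$ fast modes, and the sum of $\rho_i$ over fast and middle modes is $O(L)$.

By (8), idle modes have $\rho_i\ge1-d^{-2}$. It follows that $J\le|\mathcal I|$ and

$$\sum_{i\in\mathcal I}\rho_i=|\mathcal I|-J+O(1/d)=\operatorname{tr}\Pi^{(J)}+O(1/d). \tag{22}$$

**Step 2: rescaling.** The space $G^{1/2}V^{(J)}$ is the range of the matrix $M$ with columns $\sqrt{f_j}\,G^{1/2}A^{J-j}b_{J-j}$, $0\le j<J$. Its entries are independent centered Gaussians. By (7) and (8), $M_{ij}$ has variance $\pi_{ij}/\rho_i$ when $i$ is not idle.

For slow $i$ and late $j$, put $p_{ij}=(1-\eta)\pi_{ij}$. These variances satisfy the hypotheses of Lemma VII.1, because $\pi_{ij}\le g_i\le\eta^4$. Let $\sigma_i,\sigma'_j$ be as in that lemma. Define $\Xi_{ij}=\sqrt{\theta_i\Lambda_j}\,M_{ij}$, where

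$$\theta_i=\begin{cases}(1-\eta)\rho_i/\sigma_i&i\text{ slow},\\ \rho_i/(d\,\pi_{ij_0})&i\text{ fast},\\1&\text{otherwise},\end{cases}\qquad\Lambda_j=\begin{cases}1/\sigma_j'&j\text{ late},\\ e^{-\alpha(j_0-j)}f_{j_0}/f_j&j\text{ early}.\end{cases}$$

Every $\theta_i$ is at most $1$. For fast $i$, this follows from $\rho_i=\pi_{iJ}/g_i\le d\,\pi_{ij_0}$. For slow $i$, it follows from

$$\sigma_i=\eta+(1-\eta)\Bigl(\rho_i+\sum_{j<j_0}\pi_{ij}\Bigr). \tag{23}$$

Let $\tilde\Pi$ be the orthogonal projection onto $\ker\Xi^T$. Contracting coordinates cannot increase distances, so

$$\Pi^{(J)}_{ii}=\min_w|e_i-Mw|^2\ge\theta_i\tilde\Pi_{ii}. \tag{24}$$

For early $j$, we have $\Lambda_j\pi_{ij}=\pi_{ij_0}e^{(a_i-\alpha)(j_0-j)}$. Together with (21), this gives the following variances for the entries of $\Xi$.

| | early $j$ | late $j$ |
|---|---|---|
| fast $i$ | $\ge e^{\gamma(j_0-j)}/d$ | $\le e^{-\gamma(j-j_0)}/\eta$ |
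| slow $i$ | $\le e^{-\gamma(j_0-j)}/\eta$ | $=p_{ij}/(\sigma_i\sigma_j')$ |
| idle $i$ | $\le2d^{-3}$ | $\le2d^{-3}/\eta$ |

**Step 3: decoupling.** Form $\Xi^0$ by keeping two blocks of $\Xi$ and setting everything else to zero:

- The first block consists of the slow rows and the late columns.
- The second consists of the columns $j\le j_0-L$ and all but $O(L)$ of the fast rows. By Step 1, we can choose the rows so that the block has either no rows or at least two more columns than rows.

Outside $O(L)$ rows and the columns with $|j-j_0|<L$, every entry of $\Xi-\Xi^0$ has variance at most $d^{-2}$. Thus $\Xi-\Xi^0$ is the sum of a matrix of rank $O(L)$ and a matrix of expected trace norm at most $\sqrt d$.

Put $\Gamma(\Xi)=(I+\Xi\Xi^T)^{-1}$. This is the upper left block of

$$\begin{pmatrix}I&\Xi\\-\Xi^T&I\end{pmatrix}^{-1},$$

a matrix of norm at most $1$. By the resolvent identity, adding a matrix $E$ to $\Xi$ changes $\Gamma$ by at most $2\min\{\operatorname{rank}E,\|E\|_1\}$ in trace norm. Therefore

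$$\mathbb E\|\Gamma(\Xi)-\Gamma(\Xi^0)\|_1=O(L). \tag{25}$$

We can evaluate the diagonal of $\Gamma(\Xi^0)$. For a zero row it equals $1$. For a slow row, Lemma VII.1 gives

$$|\mathbb E\Gamma(\Xi^0)_{ii}-\sigma_i|\le6\eta\sigma_i .$$

For a retained fast row, $\Gamma(\Xi^0)_{ii}$ is at most the inverse squared distance from that row to the span of the other rows of its block. All variances in this block are at least $d^3$, so the mean is at most $d^{-3}\mathbb E(1/\chi_3^2)=d^{-3}$.

**Step 4: comparing traces.** Summing these estimates and using (21)–(23), we obtain

$$\mathbb E\operatorname{tr}\Gamma(\Xi^0)\le|\mathcal I|-J+O(L).$$

On the other hand, $\tilde\Pi\preceq\Gamma(\Xi)$ and $\operatorname{tr}\tilde\Pi=|\mathcal I|-J$. With (25), this shows that

$$\mathbb E\|\tilde\Pi-\Gamma(\Xi^0)\|_1=O(L).$$

For slow and idle $i$, we have $\theta_i\,\mathbb E\Gamma(\Xi^0)_{ii}\ge(1-7\eta)\rho_i$. The remaining modes have $\sum_i\rho_i=O(L)$. Since $\eta d\le L$, inequality (24) gives

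$$\sum_{i\in\mathcal I}\max\bigl\{0,\ \rho_i-\mathbb E\Pi^{(J)}_{ii}\bigr\}=O(L).$$

By (22), the signed sum of the same differences is $O(1)$. The sum of their absolute values is therefore $O(L)=O(d^{5/6}\log d)$. ∎
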